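\documentclass[letterpaper,11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\QED}{$\Box$}
\newcommand{\eq}{\triangleq}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Mi}{M_{\mathrm i}}
\newcommand{\Mo}{M_{\mathrm o}}
\newcommand{\Ni}{N_{\mathrm i}}
\newcommand{\No}{N_{\mathrm o}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{problem}[thm]{Problem}

\title{\LARGE \bf Maximum-Hands-Off Feedback and $H^\infty$ Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

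\begin{abstract}
This article asks for what fraction of the time the actuators must be on
to keep the state of a disturbed plant bounded.
We answer the question, up to a factor that depends only on the number of actuators,
for every stabilizable and detectable linear time-invariant plant under output feedback
and sufficiently small disturbances.
Suppose that the plant has $n$ states, one input bounded by $1$, and a small unknown initial state,
and that the disturbance has amplitude at most $\delta$.
Let $\gamma^\ast$ be the optimal $H^\infty$ norm from the disturbance to the control.
We prove that no causal controller, linear or not,
has a worst-case sparsity rate below $\gamma^\ast\delta/270$.
If $(4n+1)\gamma^\ast\delta<1$, then pulse-width modulation of an $H^\infty$ controller
achieves every rate above $\gamma^\ast\delta$.
For nonlinear plants held close to an equilibrium by state feedback,
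the same bounds hold asymptotically as $\delta\to0$.
Examples show that the upper bound can be attained, and that it is not always attained.
\end{abstract}

\section{Introduction}
Many actuators are costly whenever they are switched on.
A thruster burns propellant, an engine emits exhaust,
and a networked actuator occupies a channel.
For such systems, Nagahara, Quevedo, and Ne\v{s}i\'{c} \cite{NQN13}
introduced \emph{maximum-hands-off control},
which performs a given state transfer with an input of shortest support.
They proved that it coincides with $L^1$-optimal control under a normality assumption.
Later work has treated problems without normality \cite{CNQR16},
stochastic plants \cite{IIK21}, and uncertain parameters \cite{GK26};
see \cite{Survey} for a recent survey.

An unstable plant under persistent disturbances, however, needs attention forever.
The relevant quantity is then the \emph{sparsity rate},
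the long-run fraction of time during which the input is non-zero.
It was defined in \cite{NQN16}, where a self-triggered state feedback
was shown to give practical stability at a prescribed rate.
That result is a sufficient condition.
It leaves open how low the rate can be made,
and which property of the plant sets the limit.
For the communication channel, the corresponding question is answered by
the data-rate theorem; see e.g., \cite{NaiEva04}.
We know of no such answer for the hands-off time of a general plant.

We show that the limit is set by \emph{$H^\infty$ optimality}.
Consider a stabilizable and detectable linear time-invariant plant with $n$ states,
$m$ inputs bounded by $1$, a small unknown initial state,
and disturbances (including sensor noise) of Euclidean amplitude at most $\delta$.
Let $R^\ast(\delta)$ be the best worst-case sparsity rate among all causal output-feedback
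controllers that keep the state bounded,
and let $\gamma^\ast$ be the optimal $H^\infty$ norm from the disturbance to the control.
Our main theorem states that
\[
 \frac{\gamma^\ast\delta}{30\sqrt m\,(9+\ln m)}\ \le\ R^\ast(\delta)\ \le\ \sqrt m\,\gamma^\ast\delta ,
\]
where the first inequality holds for all $\delta>0$ and the second for $(4n+1)\gamma^\ast\delta<1$.
The constants do not depend on the plant, on its order,
or on the numbers of sensors and disturbances.
The upper bound is approached by pulse-width modulation of a linear controller.
In this range of $\delta$, therefore, no event-triggered, self-triggered, or predictive scheme
can improve on that simple design by more than a factor depending on $m$.

The difficulty lies in the lower bound.
Nonlinear controllers are known not to improve the optimal $L^2$ gain of a linear plant \cite{KhaPoo86},
although they can improve its peak-to-peak gain \cite{Sto95}.
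But a sparse input can have much more energy than a dense one with the same effect,
and energy estimates bound the sparsity rate from below only at the order $\delta^2$.
The closest lower bounds that we know are the entropy bounds of Fang and Zhu \cite{FanZhu20}.
They hold for nonlinear controllers in scalar discrete-time loops,
and estimate $L^p$ norms of loop signals
by the product of the unstable poles or of the nonminimum-phase zeros.
In spirit, our theorem resembles Grothendieck's inequality \cite{Pis12},
which compares the $L^\infty$-to-$L^1$ norm of a \emph{linear} map with a Hilbert space norm.
Here the map is nonlinear and is constrained by causality.

The proof constructs a bounded random disturbance and a bounded random test signal
whose correlation with the control is the same for every admissible controller.
Both come from one Gaussian vector, which is transported into a convex set
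forward in time for the disturbance, and backward in time for the test signal.
The idea of moving a Gaussian vector into a symmetric convex set whose measure is
exponentially small, with a small exponent, is borrowed from discrepancy theory \cite{Glu89,Rot17}.

The article proceeds as follows.
Section~\ref{sec:preliminaries} collects notation and known tools.
Section~\ref{sec:problems} states the hands-off and $H^\infty$ problems,
and Section~\ref{sec:Hinf} reviews the second of them.
The main theorem is proved in Section~\ref{sec:main}
and carried over to nonlinear plants in Section~\ref{sec:nonlinear}.
Section~\ref{sec:examples} works out three examples,
and Section~\ref{sec:conclusion} closes with open questions.

\section{Mathematical Preliminaries}
\label{sec:preliminaries}
We write $j$ for the imaginary unit, $|\cdot|$ for the Euclidean norm,
and $\|\cdot\|$ for operator norms and for the norm of $L^2(\R)$.
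We set $\langle f,g\rangle\eq\int_\R g(t)^\ast f(t)\,dt$.
For a scalar signal $u$, the Lebesgue measure of its support in $[0,T]$ is denoted by
$\|u\|_{L^0[0,T]}$. Our results are the same whether the support is taken to be
$\{t:u(t)\ne0\}$ or its closure.

Let $RL^\infty$ be the set of proper rational matrices, with complex coefficients,
that have no poles on the imaginary axis, and let $RH^\infty$ be the stable ones.
The norm is $\|G\|_\infty\eq\sup_\omega\|G(j\omega)\|$.
Each $G\in RL^\infty$ acts on signals on $\R$ as a Fourier multiplier, with adjoint $G^\ast$.
Its convolution kernel is a multiple of the Dirac mass plus an exponentially decaying function,
so $G$ also acts on bounded signals.

A \emph{pulse} is a function whose Fourier transform is a strictly proper element of $RL^\infty$.
Pulses decay exponentially as $t\to\pm\infty$.
A pulse is \emph{causal} if it vanishes for $t<0$, and \emph{anticausal} if it vanishes for $t>0$.
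Let $P_+$ and $P_-$ be the truncations to $t>0$ and $t<0$.
They map pulses to pulses, as do the elements of $RL^\infty$.

The Hankel operator of $\Phi\in RL^\infty$ is $H_\Phi\eq P_-\Phi|_{L^2(\R_+)}$.
Nehari's theorem \cite{Fra87} states that
\begin{equation}
 \|H_\Phi\|=\min_{X\in H^\infty}\|\Phi-X\|_\infty .
 \label{eq:nehari}
\end{equation}
The next lemma is Bonsall's theorem \cite{Bon84} in the vector-valued form of
Treil \cite[Theorem~1.1]{Tre12}, after the Cayley transform and a reversal of time.
\begin{lem}[Reproducing kernel test]
\label{lem:rkt}
Let $\Psi\in RL^\infty$ be a column of any length, and let $\Gamma f\eq P_+\Psi f$
for scalar $f\in L^2(\R_-)$. Put
$g_{\alpha,\omega}(t)\eq\sqrt{2\alpha}\,e^{(\alpha+j\omega)t}$ for $t<0$,
and $g_{\alpha,\omega}(t)\eq0$ for $t>0$. Then
\[
 \|\Gamma\|\le2\sqrt e\,\sup_{\alpha>0,\ \omega\in\R}\|\Gamma g_{\alpha,\omega}\| .
\]
\end{lem}

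We also use Royen's theorem \cite{Roy14,LatMat17}.
Below, ``symmetric'' means symmetric about the origin.
\begin{lem}[Gaussian correlation inequality]
\label{lem:gci}
If $\zeta$ is a centered Gaussian vector and $\K_1,\K_2$ are closed symmetric convex sets, then
$\Prob(\zeta\in\K_1\cap\K_2)\ge\Prob(\zeta\in\K_1)\,\Prob(\zeta\in\K_2)$.
\end{lem}

A \emph{standard complex Gaussian} vector in $\C^q$ has the density $\pi^{-q}e^{-|z|^2}$.
\begin{lem}[Triangular transport]
\label{lem:transport}
Let $\zeta$ be standard complex Gaussian in $\C^q$, and let $\K\subset\C^q$ be closed,
symmetric, and convex with $\Prob(\zeta\in\K)\ge e^{-\varepsilon q}$.
Then there is a random vector $\xi\in\K$ such that each $\xi_k$ is a function of
$\zeta_1,\dots,\zeta_k$, and
\[
 \Ex\,\xi=0,\qquad \Ex\,\xi\xi^\ast\le I,\qquad \Ex|\xi-\zeta|^2\le\varepsilon q .
\]
\end{lem}

{\bf Proof.}
Talagrand's inequality, in its triangular form \cite{Tal96,BKM05}, says the following.
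If a probability measure on $\R^d$ has relative entropy $H$ with respect to the
standard real Gaussian measure, then it is the image of that measure under a map $S$
whose $k$-th component depends only on the first $k$ variables,
and $|S(z)-z|^2$ has Gaussian mean at most $2H$.
Apply this to the law of $\zeta$ conditioned on $\K$, for which $H\le\varepsilon q$.
The real coordinates of $\zeta$ have variance $1/2$, so we obtain $\Ex|\xi-\zeta|^2\le\varepsilon q$.
The law of $\xi$ is symmetric, and hence $\Ex\,\xi=0$.
Finally, Lemma~\ref{lem:gci} gives $\Prob(|c^\ast\xi|>t)\le\Prob(|c^\ast\zeta|>t)$
for all $c\in\C^q$ and $t>0$, so that $\Ex|c^\ast\xi|^2\le|c|^2$.
\hfill\QED

\section{Optimal Control Problems}
\label{sec:problems}
The plant is
\begin{equation}
 \dot x=Ax+Bu+Ew,\qquad y=Cx+Dw,\qquad t\ge0,
 \label{eq:plant}
\end{equation}
with real matrices, state $x\in\R^n$, control $u\in\R^m$, disturbance $w\in\R^p$, and measurement $y$.
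Throughout, $(A,B)$ is stabilizable and $(C,A)$ is detectable.
Poles and zeros on the imaginary axis are allowed, and so is state feedback ($C=I$, $D=0$).
The inputs are measurable and satisfy
\begin{equation}
 \max_i|u_i(t)|\le1,\qquad |w(t)|\le\delta,\qquad t\ge0 .
 \label{eq:bounds}
\end{equation}

Let $y_0$ be the output that the same $x(0)$ and $w$ would produce with $u=0$.
A \emph{controller} is any map $y_0\mapsto u$ that respects \eqref{eq:bounds} and is causal:
if two arguments agree almost everywhere on $[0,t]$, then so do their images.
Since $y-y_0$ is a known causal function of $u$,
every feedback law $y\mapsto u$ whose loop equations have a unique solution on each $[0,t]$
defines such a map. We assume no linearity, continuity, time invariance, or finite memory.

A controller, together with a radius $d_0>0$, is \emph{admissible} if $x$ is bounded on $[0,\infty)$
whenever $|x(0)|\le d_0$ and $w$ satisfies \eqref{eq:bounds}.
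\begin{problem}[Maximum-Hands-Off Feedback]
\label{prob:MHO}
Among admissible controllers, minimize the worst-case sparsity rate
\[
 R\eq\sup_{|x(0)|\le d_0,\ |w(\cdot)|\le\delta}\ \limsup_{T\to\infty}\
 \frac1T\sum_{i=1}^m\|u_i\|_{L^0[0,T]} .
\]
The infimum is denoted by $R^\ast(\delta)$; it is $+\infty$ if no controller is admissible.
\end{problem}

We compare this problem with a linear one that has no amplitude constraints.
\begin{problem}[$H^\infty$-Optimal Control]
\label{prob:Hinf}
Among proper real-rational controllers $u=Ky$ that internally stabilize \eqref{eq:plant},
minimize $\|G_K\|_\infty$, where $G_K$ is the closed-loop transfer matrix from $w$ to $u$.
The infimum is denoted by $\gamma^\ast$.
\end{problem}

\begin{rem}[Initial state]
The radius $d_0$ may be as small as the designer wishes, but it must be positive.
With an exactly known initial state, a controller could recover $w$ by running the unstable inverse
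of a nonminimum-phase plant.
\end{rem}

\section{Review of $H^\infty$-Optimal Control}
\label{sec:Hinf}
The number $\gamma^\ast$ can be computed by linear matrix inequalities,
and every level $\gamma>\gamma^\ast$ is achieved by a controller of order at most $n$ \cite{GahApk94}.
We need its description in terms of a Hankel operator, for which we follow \cite{Fra87}.

Choose real $F$ and $L$ such that $A+BF$ and $A+LC$ are Hurwitz. For any control $u$, define
\begin{equation}
 \dot{\hat x}=A\hat x+Bu-Lr,\quad\hat x(0)=0,\qquad r\eq y-C\hat x,\qquad v\eq u-F\hat x .
 \label{eq:observer}
\end{equation}
With $\tilde x\eq x-\hat x$, we have
\begin{equation}
 \dot{\tilde x}=(A+LC)\tilde x+(E+LD)w,\qquad r=C\tilde x+Dw,\qquad
 \dot{\hat x}=(A+BF)\hat x+Bv-Lr .
 \label{eq:error}
\end{equation}
The residual $r$ does not depend on $u$.
Setting $u=0$ in \eqref{eq:observer}, we see that $r$ and $y_0$ determine each other causally.
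Define the stable transfer matrices
\[
 \begin{gathered}
 M\eq I+F(sI-A-BF)^{-1}B,\qquad Y\eq-F(sI-A-BF)^{-1}L,\\
 N\eq D+C(sI-A-LC)^{-1}(E+LD).
 \end{gathered}
\]
When the signals are extended by zero to $t<0$, \eqref{eq:error} gives, for $t\ge0$,
\begin{equation}
 u=Yr+Mv,\qquad r=Nw+Ce^{(A+LC)t}x(0).
 \label{eq:loop}
\end{equation}
These identities hold for every controller.
The stabilizing linear controllers are those with $v=Qr$ for a real $Q\in RH^\infty$, and then
\begin{equation}
 G_K=G_0+MQN,\qquad G_0\eq YN .
 \label{eq:youla}
\end{equation}

If $N=0$, then $\gamma^\ast=0$ and the lower bounds below are trivial.
Otherwise we take inner-outer factorizations in $RH^\infty$ \cite[Chap.~7]{Fra87},
\[
 M=\Mi\Mo,\qquad N=\No\Ni .
\]
Here $\Mi$ is square, and $\Mi^\ast\Mi=I$ and $\Ni\Ni^\ast=I$ on the imaginary axis.
The matrix $\Mo$ has a rational inverse, and $\No$ a rational left inverse, without poles in $\re s>0$.
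Let $\Pi(\omega)$ be the orthogonal projection onto $\ker M(j\omega)^\ast$.
Since $\det M(s)=\det(sI-A)/\det(sI-A-BF)$, this projection vanishes unless $j\omega$ is an eigenvalue of $A$.
Put
\begin{equation}
 \Phi\eq\Mi^\ast Y\No,\qquad\sigma\eq\|H_\Phi\|,\qquad
 \beta\eq\max_{\omega\in\R}\|\Pi(\omega)G_0(j\omega)\| .
 \label{eq:sigma}
\end{equation}
The following formula is classical in the regular case.
We include a proof that covers zeros on the imaginary axis and at infinity.
\begin{lem}
\label{lem:gamma}
We have $\gamma^\ast=\max\{\sigma,\beta\}$.
\end{lem}

{\bf Proof.}
By \eqref{eq:youla}, $\Mi^\ast G_K\Ni^\ast=\Phi+\Mo Q\No$ and $\Pi G_K=\Pi G_0$.
Hence $\gamma^\ast\ge\max\{\sigma,\beta\}$.

For the converse, note that complex $Q$ give the same infimum as real $Q$,
since $Q(s)$ can be averaged with $\overline{Q(\bar s)}$.
Map the right half-plane onto the unit disc, with variable $z$, and let $d\vartheta$ be arc length on the circle.
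By the Hahn--Banach and Riesz representation theorems, there are a probability measure $\mu$
on the circle and a matrix function $W$, of trace norm at most $1$ at each point, such that
\[
 \int\tr(G_0W)\,d\mu=\gamma^\ast,\qquad\int\tr(QNWM)\,d\mu=0\quad\text{for all }Q\in RH^\infty .
\]
Take for $Q$ a constant matrix times $z^k$, $k\ge0$.
The F.~and M.~Riesz theorem \cite{Dur70} shows that $NWM\,d\mu=Z\,d\vartheta$,
where the entries of $Z$ lie in $H^1_0\eq\{f\in H^1:f(0)=0\}$.
Split $\mu=\mu_{\mathrm a}+\mu_{\mathrm s}$ into its absolutely continuous and singular parts.

We have $NWM=0$, that is, $NW=NW\Pi$, almost everywhere with respect to $\mu_{\mathrm s}$.
Here $\Pi=0$ at $s=\infty$, where $M=I$.
Since $G_0=YN$, it follows that $|\tr(G_0W)|=|\tr(\Pi G_0W)|\le\beta$ at $\mu_{\mathrm s}$-almost every point.

Next let $W_1\eq\Ni W\Mi\,d\mu_{\mathrm a}/d\vartheta$. This function is integrable, and $\No W_1\Mo=Z$.
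Multiplying by the inverses of the outer factors, we find that each entry of $W_1$
is a function in $H^1_0$ divided by a polynomial whose zeros lie on the circle.
Such a polynomial is outer, so the entries of $W_1$ lie in $H^1_0$ by Smirnov's theorem \cite{Dur70}.
Since $G_0=\Mi\Phi\Ni$, we have for every $X\in H^\infty$
\[
 \int\tr(G_0W)\,d\mu_{\mathrm a}=\int\tr(\Phi W_1)\,d\vartheta=\int\tr\bigl((\Phi-X)W_1\bigr)\,d\vartheta .
\]
By \eqref{eq:nehari}, the modulus of this integral is at most $\sigma$ times the mass of $\mu_{\mathrm a}$.
Adding the two parts gives $\gamma^\ast\le\max\{\sigma,\beta\}$.
\hfill\QED

\section{Maximum-Hands-Off Feedback and $H^\infty$-Optimal Control}
\label{sec:main}
We now relate Problems~\ref{prob:MHO} and~\ref{prob:Hinf}. Let
\[
 \kappa_m\eq30\sqrt m\,(9+\ln m),\qquad\text{so that }\kappa_1=270 .
\]
\begin{thm}
\label{thm:main}
Let the plant \eqref{eq:plant} be stabilizable and detectable.
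\begin{enumerate}
\item[(i)] For every $\delta>0$, we have $R^\ast(\delta)\ge\gamma^\ast\delta/\kappa_m$.
\item[(ii)] If $(4n+1)\gamma^\ast\delta<1$, then $R^\ast(\delta)\le\sqrt m\,\gamma^\ast\delta$.
Every larger rate is achieved by a controller whose inputs take only the values $0$ and $\pm1$
and are switched on at most once per sampling period.
\end{enumerate}
\end{thm}

The key to (i) is the next proposition.
It shows that a fixed fraction of a Hankel norm is seen by \emph{bounded} signals
that keep the separation between past and future.
\begin{prop}[Bounded test signals]
\label{prop:test}
Let $\Phi\in RL^\infty$ have $m$ rows and $p'$ columns, with $\sigma=\|H_\Phi\|>0$.
Let $U,V\in RL^\infty$ have $p'$ and $m$ columns respectively, with $\|U\|_\infty,\|V\|_\infty\le1$.
Then there are $\tau>0$, a causal pulse $\varphi$, and an anticausal pulse $\psi$ with the following property.
Write $\varphi_k\eq\varphi(\cdot-k\tau)$ and $\psi_k\eq\psi(\cdot-k\tau)$.
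For every sufficiently large integer $q$, there are random vectors $\xi,\eta\in\C^q$ such that
\begin{enumerate}
\item[(a)] all $|\xi_k|$ and $|\eta_k|$ are at most $q$, the vector $\xi$ takes finitely many values,
and each $\eta_l$ has mean zero and is independent of $(\xi_1,\dots,\xi_{l-1})$;
\item[(b)] $\bigl|\sum_k\xi_k(U\varphi_k)(t)\bigr|\le1$ and $\bigl|\sum_l\eta_l(V\psi_l)(t)\bigr|\le1$
for all $t\in\R$;
\item[(c)] $\re\Ex\sum_{k,l}\xi_k\bar\eta_l\langle\Phi\varphi_k,\psi_l\rangle\ge2\sigma q\tau/\kappa_m$.
\end{enumerate}
\end{prop}

{\bf Proof.}
We use the constants
\[
 \theta\eq\frac{0.3}{\sqrt m},\qquad\alpha\eq\frac{\theta^2}{1600},\qquad
 \varepsilon\eq\Bigl(\frac{\theta^2}{3200}\Bigr)^2>\frac{7\cdot10^{-10}}{m^2},\qquad
 \Lambda\eq27+3\ln m .
\]

\emph{Step 1: choice of a frequency and a time scale.}
The adjoint of $H_\Phi$ is $f\mapsto P_+\Phi^\ast f$.
For some coordinate vector $e_i\in\C^m$, its restriction to signals in the direction $e_i$
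has norm at least $\sigma/\sqrt m$.
Since $1/(2\sqrt e)>0.3$, Lemma~\ref{lem:rkt} gives $\alpha_0$ and $\omega$ with
$\|P_+\Phi^\ast e_ig_{\alpha_0,\omega}\|\ge\theta\sigma$.

Put $\tau\eq\alpha/\alpha_0$ and consider the map $f(t)\mapsto e^{j\omega t}f(t/\tau)$.
It preserves amplitudes and the classes of causal and anticausal pulses, and it multiplies inner products by $\tau$.
It carries the multiplier $\Phi(j\omega+s/\tau)$ to $\Phi(s)$, and likewise for $U$ and $V$.
It carries $g_{\alpha,0}$ to $\sqrt\tau\,g_{\alpha_0,\omega}$.
Finally, it carries a shift by $k$ to a shift by $k\tau$,
up to a factor $e^{j\omega k\tau}$ that can be absorbed in $\xi_k$ and $\eta_k$.
We may therefore assume that
\[
 \tau=1,\qquad\|P_+\Phi^\ast e_ig\|\ge\theta\sigma,\qquad g\eq g_{\alpha,0}.
\]

\emph{Step 2: the pulses.}
Let $\chi\eq P_+\Phi^\ast e_ig/\|P_+\Phi^\ast e_ig\|$ and $\ell(s)\eq1/(1+s)$, and define
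\[
 \varphi\eq\ell\chi,\qquad\psi\eq(\ell^\ast g)\,e_i .
\]
These pulses are causal and anticausal respectively; they will be rescaled at the end.
By Plancherel's theorem, $\|\varphi\|\le1$ and
\begin{equation}
 \|a\|^2+\|\dot a\|^2\le1\qquad\text{for }a=U\varphi\text{ and for }a=V\psi .
 \label{eq:sobolev}
\end{equation}
A direct integration gives $\|(1-\ell^\ast)g\|^2=\alpha/(1+\alpha)$,
so that $\|(1-\ell^{\ast2})g\|\le2\sqrt\alpha=\theta/20$.
Also $\langle\Phi\varphi,\psi\rangle=\langle H_\Phi\chi,(\ell^{\ast2}g)e_i\rangle$
and $\langle H_\Phi\chi,ge_i\rangle\ge\theta\sigma$. Hence
\begin{equation}
 \re\langle\Phi\varphi,\psi\rangle\ge0.95\,\theta\sigma .
 \label{eq:diagonal}
\end{equation}
The function $\ell^\ast g$ is the convolution of $g$ with the function equal to $e^t$ for $t<0$ and to $0$ for $t>0$.
It is therefore non-negative, its integral is $\sqrt{2/\alpha}$,
and the sum of its integer translates is at most $\sqrt{2/\alpha}/(1-e^{-1})\le2\sqrt{2/\alpha}$.
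The Cauchy--Schwarz inequality now yields
\begin{equation}
 \Bigl\|\sum_lz_l\psi_l\Bigr\|\le\frac{2}{\sqrt\alpha}|z|=\frac{80}{\theta}|z|,\qquad z\in\C^q .
 \label{eq:bessel}
\end{equation}

\emph{Step 3: two convex sets.}
Let $\zeta$ be standard complex Gaussian in $\C^q$, and let $a$ be either $U\varphi$ or $V\psi$.
For $z\in\C^q$ and $\nu\in\mathbb Z$, put
\[
 f_z(t)\eq\sum_{k=1}^qz_ka(t-k),\qquad
 S_\nu(z)\eq\int_\nu^{\nu+1}\bigl(|f_z|^2+|\dot f_z|^2\bigr)dt ,
\]
and define the closed symmetric convex set
\[
 \K_a\eq\{z:\ S_\nu(z)\le\Lambda\text{ for all }\nu,\ \ |z_k|\le q\text{ for all }k\}.
\]
The reproducing kernel of the Sobolev space $W^{1,2}(0,1)$ has the diagonal
$\cosh(t)\cosh(1-t)/\sinh1$, which is at most $\coth1$. Consequently,
\begin{equation}
 \sup_t|f_z(t)|^2\le\Lambda\coth1<\tfrac43\Lambda,\qquad z\in\K_a .
 \label{eq:sup}
\end{equation}

By \eqref{eq:sobolev}, the means $\mu_\nu\eq\Ex\,S_\nu(\zeta)$ satisfy $\mu_\nu\le1$ and $\sum_\nu\mu_\nu\le q$.
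Each $S_\nu$ is a non-negative Hermitian form whose eigenvalues $\lambda_k$ sum to $\mu_\nu$. Thus
\[
 \Ex\,e^{0.9S_\nu(\zeta)}=\prod_k\frac1{1-0.9\lambda_k}\le\frac1{1-0.9\mu_\nu}\le1+9\mu_\nu .
\]
Since $e^{0.9\Lambda}-1\ge3\cdot10^{10}m^2$, Markov's inequality for $e^{0.9S_\nu}-1$ gives
$\Prob(S_\nu(\zeta)>\Lambda)\le3\cdot10^{-10}\mu_\nu/m^2$.
Lemma~\ref{lem:gci} extends to countable intersections by induction and a limit.
Using $1-t\ge e^{-2t}$ on $[0,1/2]$, we obtain for all large $q$
\[
 \Prob(\zeta\in\K_a)\ge(1-qe^{-q^2})\exp\bigl(-6\cdot10^{-10}q/m^2\bigr)\ge e^{-\varepsilon q}.
\]

\emph{Step 4: transport in opposite directions.}
Apply Lemma~\ref{lem:transport} to $\K_{U\varphi}$ to obtain $\xi$.
Apply it to $\K_{V\psi}$, with the \emph{same} $\zeta$ but with the coordinates in \emph{reverse} order,
to obtain $\eta$.
Then $(\xi_1,\dots,\xi_{l-1})$ is a function of $\zeta_1,\dots,\zeta_{l-1}$,
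while $\eta_l$ is a function of $\zeta_l,\dots,\zeta_q$ with mean zero.
This proves (a), except that $\xi$ is not yet finite-valued.

By \eqref{eq:nehari}, choose $X\in H^\infty$ with $\|\Phi-X\|_\infty=\sigma$, and let $Z$ be the $q\times q$ matrix with entries
$Z_{lk}\eq\langle(\Phi-X)\varphi_k,\psi_l\rangle$.
If $l\le k$, then $\langle X\varphi_k,\psi_l\rangle=0$, because $X\varphi_k$ vanishes for $t<k$
and $\psi_l$ vanishes for $t>l$.
If $l>k$, then $\Ex\,\xi_k\bar\eta_l=0$. Therefore
\[
 \Ex\sum_{k,l}\xi_k\bar\eta_l\langle\Phi\varphi_k,\psi_l\rangle=\Ex\,\eta^\ast Z\xi,
 \qquad\Ex\,\zeta^\ast Z\zeta=\tr Z=q\langle\Phi\varphi,\psi\rangle .
\]
By the adjoint form of \eqref{eq:bessel}, every column of $Z$ has length at most $80\sigma/\theta$.
Since $\Ex\,\xi\xi^\ast\le I$, both $\Ex|Z\xi|^2$ and $\Ex|Z^\ast\zeta|^2$ are at most
$\tr(Z^\ast Z)\le q(80\sigma/\theta)^2$. From the identity
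\[
 \eta^\ast Z\xi-\zeta^\ast Z\zeta=(\eta-\zeta)^\ast Z\xi+\zeta^\ast Z(\xi-\zeta)
\]
and the Cauchy--Schwarz inequality, we get
\[
 \bigl|\Ex\,\eta^\ast Z\xi-\Ex\,\zeta^\ast Z\zeta\bigr|
 \le2\sqrt{\varepsilon q}\cdot\frac{80\sigma\sqrt q}{\theta}=0.05\,\theta\sigma q .
\]
Together with \eqref{eq:diagonal}, this gives $\re\Ex\,\eta^\ast Z\xi\ge0.9\,\theta\sigma q$.

Now divide both $\varphi$ and $\psi$ by $\sqrt{4\Lambda/3}$.
By \eqref{eq:sup}, (b) holds with a constant smaller than $1$.
The left side of (c) is at least
\[
 \frac{0.27\,\sigma q}{4\sqrt m\,(9+\ln m)}>\frac{2\sigma q}{\kappa_m}.
\]
Lastly, round the real and imaginary parts of each $\xi_k$ toward zero on a grid.
This makes $\xi$ finite-valued and keeps the rest of (a).
Since the inequalities in (b) and (c) are strict, they persist if the grid is fine enough.
\hfill\QED

\medskip
{\bf Proof of Theorem~\ref{thm:main}(i).}
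Fix an admissible controller with radius $d_0$ and rate $R$.
It is convenient to allow complex data with $|x(0)|\le d_0$ and $|w(t)|\le\delta$.
We run one copy of the loop on the real parts and another on the imaginary parts,
and combine the results into complex signals.
Equations \eqref{eq:observer}--\eqref{eq:loop} remain valid.
We have $|u(t)|\le\sqrt{2m}$, and $v$ is bounded because $x$ and $\tilde x$ are.
For a scalar signal bounded by $1$, the $L^1$ norm does not exceed the measure of the support. Hence
\begin{equation}
 \limsup_{T\to\infty}\frac1T\int_0^T|u(t)|\,dt\le2R
 \label{eq:fuel}
\end{equation}
for all such data. By Lemma~\ref{lem:gamma}, it suffices to show that
$R\ge\beta\delta/2$ and $R\ge\sigma\delta/\kappa_m$.

\emph{Step 1: modes on the imaginary axis.}
Suppose $\beta>0$. Choose $\omega$ and unit vectors $a_0,b_0$ with
$b_0^\ast M(j\omega)=0$ and $b_0^\ast G_0(j\omega)a_0=\beta$.
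Take $x(0)=0$ and $w(t)=\delta e^{j\omega t}a_0$, so that $u=G_0w+Mv$.
For $G\in RH^\infty$ and any bounded $f$ that vanishes for $t<0$,
\[
 \int_0^Te^{-j\omega t}(Gf)(t)\,dt=G(j\omega)\int_0^Te^{-j\omega t}f(t)\,dt+O(1).
\]
Thus $\int_0^Te^{-j\omega t}b_0^\ast u(t)\,dt=\beta\delta T+O(1)$,
and \eqref{eq:fuel} gives $2R\ge\beta\delta$.

\emph{Step 2: a random disturbance.}
Suppose $\sigma>0$, and apply Proposition~\ref{prop:test} to the matrix $\Phi$ of \eqref{eq:sigma},
with $U=\Ni^\ast$ and $V=\Mi$.
Fix a large $q$, let $q'\eq q+\lceil\sqrt q\,\rceil$, and let $k_0$ be a positive integer.
For $\nu=0,1,\dots$, place an independent copy of the pair $(\xi,\eta)$ on the block of indices
$k_0+\nu q'+1,\dots,k_0+\nu q'+q$, and set $\xi_k=\eta_k=0$ outside the blocks.
Each $\eta_l$ still has mean zero and is independent of $(\xi_k)_{k<l}$.

Associate the index $k$ with the time $k\tau$.
Any $t\in\R$ is closer than $\tau\sqrt q/2$ to at most one block.
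The coefficients are bounded by $q$, and the pulses decay exponentially and do not depend on $q$.
Hence all the other blocks contribute at most $\epsilon_q$ to either sum in (b),
where $\epsilon_q$ is deterministic, is independent of $t$ and $k_0$, and tends to $0$ as $q\to\infty$.
For $J\ge1$, define on the whole real line
\[
 w\eq\delta'\sum_k\xi_k\Ni^\ast\varphi_k,\qquad
 h_J\eq\sum_{l\le k_0+Jq'}\eta_l\Mi\psi_l,\qquad\delta'\eq\frac{\delta}{1+\epsilon_q}.
\]
Then $|w(t)|\le\delta$ and $|h_J(t)|\le1+\epsilon_q$ for all $t$.

We apply $w$ to the plant for $t\ge0$, from the initial state
\[
 x(0)\eq\int_{-\infty}^0e^{-(A+LC)t}(E+LD)w(t)\,dt .
\]
By the exponential decay of $\Ni^\ast\varphi$, we can fix $k_0$ so large that $|x(0)|\le d_0$ for every realization.
By \eqref{eq:error}, the residual for $t\ge0$ is then the response of $N$ to the two-sided signal $w$.
Since $N\Ni^\ast=\No$, we have
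\begin{equation}
 r=\delta'\sum_k\xi_k\No\varphi_k .
 \label{eq:residual}
\end{equation}
Here $\No\varphi_k$ vanishes for $t<k\tau$. In particular, both sides vanish for $t<0$.
By causality of the controller, $u$ and $v$ on $[0,l\tau]$ are determined by $(\xi_k)_{k<l}$.
These variables take finitely many values, so no question of measurability arises.

\emph{Step 3: the correlation does not depend on the controller.}
By \eqref{eq:loop}, $\langle u,h_J\rangle=\langle Yr,h_J\rangle+\langle Mv,h_J\rangle$.
All the integrals converge absolutely, since $r$ and $v$ are bounded and $h_J$ decays exponentially.
As $M^\ast\Mi=\Mo^\ast$,
\[
 \langle Mv,h_J\rangle=\sum_{l\le k_0+Jq'}\bar\eta_l\,\langle v,\Mo^\ast\psi_l\rangle .
\]
The function $\Mo^\ast\psi_l$ vanishes for $t>l\tau$.
Hence $\langle v,\Mo^\ast\psi_l\rangle$ is a function of $(\xi_k)_{k<l}$, and every term has expectation zero.
On the other hand, \eqref{eq:sigma} and \eqref{eq:residual} give
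\[
 \langle Yr,h_J\rangle=\delta'\sum_k\ \sum_{l\le k_0+Jq'}\xi_k\bar\eta_l\langle\Phi\varphi_k,\psi_l\rangle .
\]
Terms with $k$ and $l$ in different blocks have expectation zero, and (c) applies to each of the first $J$ blocks. Therefore
\[
 \re\Ex\langle u,h_J\rangle\ge2\delta'\sigma Jq\tau/\kappa_m .
\]

Let $T_J\eq(k_0+Jq')\tau$.
The integral of $|h_J|$ over $[T_J,\infty)$ is bounded uniformly in $J$ and in the realization.
Since $u$ is uniformly bounded,
\[
 |\langle u,h_J\rangle|\le(1+\epsilon_q)\int_0^{T_J}|u(t)|\,dt+O(1)
\]
with the same uniformity.
Divide by $T_J$ and let $J\to\infty$.
By \eqref{eq:fuel} and the reverse Fatou lemma for uniformly bounded random variables,
\[
 2R\ \ge\ \limsup_{J\to\infty}\Ex\,\frac1{T_J}\int_0^{T_J}|u(t)|\,dt
 \ \ge\ \frac{2\sigma\delta}{\kappa_m}\cdot\frac{q}{q'(1+\epsilon_q)^2}.
\]
Letting $q\to\infty$ gives $R\ge\sigma\delta/\kappa_m$.
\hfill\QED

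\medskip
{\bf Proof of Theorem~\ref{thm:main}(ii).}
Fix $\gamma>\gamma^\ast$ with $(4n+1)\gamma\delta<1$.
Take a stabilizing $K$ of order at most $n$ with $\|G_K\|_\infty\le\gamma$,
and write $G_K=(Y+MQ)N$.
For a stable strictly proper system, the integral of the norm of the impulse response
is at most twice the sum of the Hankel singular values \cite[Chap.~4]{ZDG96}.
The matrix $G_K$ has at most $2n$ of these values.
Each of them is at most $\gamma$, and so is $\|G_K(\infty)\|$. Hence
\begin{equation}
 |(G_Kw)(t)|\le(4n+1)\gamma\delta<1 .
 \label{eq:peak}
\end{equation}

Let $\tau>0$ now denote a sampling period, and let $\sat$ clip each component to $[-1,1]$.
Define a command $\bar u$ and a modulation error $d$ by
\begin{equation}
 \bar u\eq(Y+MQ)r+(M-I)d,\qquad d\eq u-\sat\bar u .
 \label{eq:pwm}
\end{equation}
Set $u=0$ on $[0,\tau)$.
For $k\ge1$, let $s_{ik}$ be the integral of $\sat\bar u_i$ over $[(k-1)\tau,k\tau]$.
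On $[k\tau,(k+1)\tau)$, set $u_i=\sgn s_{ik}$ for the first $|s_{ik}|$ time units, and $u_i=0$ afterwards.
Since $M-I$ is strictly proper and $\sat$ is Lipschitz, these rules define a controller.

Each component of $\int_0^td$ is at most $2\tau$ in modulus, and $s(M(s)-I)\in RH^\infty$.
Hence $|(M-I)d|\le c\tau$, with $c$ independent of $\tau$.
By \eqref{eq:loop}, $\bar u$ differs from $G_Kw$ by this term and by an exponentially decaying transient of size $O(d_0)$.
In view of \eqref{eq:peak}, the saturation is inactive if $\tau$ and $d_0$ are small.
Then $u=\bar u+d=Yr+M(Qr+d)$.
Since $M$ is causally invertible, comparison with \eqref{eq:loop} gives $v=Qr+d$.
So $v$ is bounded, and $x$ is bounded by \eqref{eq:error}. Finally,
\[
 \sum_{i=1}^m\|u_i\|_{L^0[0,T]}\le\int_0^T\sum_{i=1}^m|\bar u_i|\,dt
 \le\sqrt{mT}\,\|\bar u\|_{L^2[0,T]}\le\sqrt m\,(\gamma\delta+c\tau)T+O(\sqrt T).
\]
Thus $R\le\sqrt m(\gamma\delta+c\tau)$. Let $\tau\to0$ and then $\gamma\to\gamma^\ast$.
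\hfill\QED

\begin{rem}[Minimum fuel]
The proof of (i) uses the sparsity rate only through \eqref{eq:fuel}.
Theorem~\ref{thm:main} therefore also holds when $L^0$ is replaced by $L^1$ in Problem~\ref{prob:MHO}.
\end{rem}

\begin{rem}[Time invariance]
For periodic plants, the comparison with the mean-square gain cannot be independent of $n$.
Let $\dot x=b(t)u+w$ in $\R^n$, with $y=x$ and scalar $u$.
Let $b(t)$ cycle through finitely many unit vectors whose symmetric convex hull contains the ball of radius $1/2$.
For small $\delta$, cancelling in each period the drift of the preceding one gives $R\le2\delta$.
Yet for some unit vector $a$, the time average of $(a^\top b)^2$ is at most $1/n$.
The disturbance $w=\delta a$ then forces a root-mean-square control of at least $\sqrt n\,\delta$.
\end{rem}

\section{Nonlinear Plants}
\label{sec:nonlinear}
The test signal $h_J$ is bounded, so the lower bound tolerates errors that are small only in $L^1$.
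This allows us to treat the control-affine plants of \cite{NQN13} near an equilibrium,
even though the input pulses do not have small amplitude. Consider
\begin{equation}
 \dot x=f(x)+\sum_{i=1}^mg_i(x)u_i+\mathcal E(x)w,\qquad x(0)=0,
 \label{eq:nonlinear}
\end{equation}
under the constraints \eqref{eq:bounds}.
Assume that $f$ is $C^2$ with $f(0)=0$, and that $g_i$ and $\mathcal E$ are $C^1$.
Put $A\eq f'(0)$, $B\eq[g_1(0),\dots,g_m(0)]$, and $E\eq\mathcal E(0)$.
Let $R^\ast(\delta,\rho)$ be the infimum of the worst-case sparsity rate over the causal state-feedback laws
that give a well-posed loop and keep $|x(t)|\le\rho$ for all $t$ and all $w$ satisfying \eqref{eq:bounds}.
\begin{thm}
\label{thm:nonlinear}
Assume that $(A,B)$ is stabilizable, and let $\gamma^\ast$ be the value of Problem~\ref{prob:Hinf}
for the linearization with $y=x$.
Let $\rho=\rho(\delta)$ satisfy $\delta/\rho\to0$ and $\rho^2/\delta\to0$ as $\delta\to0$. Then
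\[
 \frac{\gamma^\ast}{\kappa_m}\le\liminf_{\delta\to0}\frac{R^\ast(\delta,\rho)}{\delta}
 \le\limsup_{\delta\to0}\frac{R^\ast(\delta,\rho)}{\delta}\le\sqrt m\,\gamma^\ast .
\]
\end{thm}

{\bf Proof.}
We take $\delta$ small and write $c$ for constants that do not depend on $\delta$.
Write \eqref{eq:nonlinear} as $\dot x=Ax+Bu+Ew+\Delta$.
As long as $|x|\le\rho$, we have $|\Delta|\le c(\rho^2+\rho|u|)$.
Use \eqref{eq:observer} with $C=I$ and $D=0$. With $N_1\eq(sI-A-L)^{-1}$, we get
\[
 u=Yr+Mv,\qquad r=\tilde x=Nw+N_1\Delta .
\]

For the lower bound, we may assume $E\ne0$.
Factor $E=E_{\mathrm o}\Ni$, where $E_{\mathrm o}$ has full column rank and $\Ni$ is a constant matrix with orthonormal rows.
We can then take $\No=N_1E_{\mathrm o}$.
With this choice, the random disturbance in the proof of Theorem~\ref{thm:main}(i) vanishes for $t<0$,
its initial state is zero, and its restriction to $[0,l\tau]$ is determined by $(\xi_k)_{k<l}$.

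Consider a feedback law that keeps $|x|\le\rho$ at rate $R$, and put
$\tilde u\eq u-YN_1\Delta=YNw+Mv$.
The signals $\tilde u$ and $v$ are uniformly bounded causal functions of $w$.
The upper time average of $|\tilde u|$ is at most $\tilde R\eq R+c(\rho^2+\rho R)$.
These are the only properties used in Steps 1--3 of that proof,
which therefore apply with $\tilde u$, $Nw$, and $\tilde R$ in place of $u$, $r$, and $R$.
We obtain $(1+c\rho)R+c\rho^2\ge\gamma^\ast\delta/\kappa_m$, which proves the first inequality.

For the upper bound, fix $\gamma>\gamma^\ast$ and use the controller \eqref{eq:pwm} with $\tau=\delta^2$.
Suppose that $|x|\le\rho$ on $[0,T]$, and let $S$ be the supremum of $|\bar u|$ on that interval.
By the modulation rule, the integral of $|u|$ over any subinterval of length at most $1$ is at most $cS$.
Since $N_1$ is stable and strictly proper, $|N_1\Delta|\le c(\rho^2+\rho S)$ on $[0,T]$. Hence
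\[
 |\bar u-G_Kw|\le c(\delta^2+\rho^2+\rho S).
\]
As $|G_Kw|\le c\delta$, it follows that $S\le c\delta$ and that $\bar u=G_Kw+o(\delta)$, uniformly in $T$ and $w$.
The saturation is thus inactive, and $v=Qr+d$ as before.
Since $r=O(\delta)$ and $\int_0^td=O(\delta^2)$, the equation for $\hat x$ in \eqref{eq:error} gives
$|x|=|r+\hat x|\le c\delta<\rho$ on $[0,T]$.
By continuity, $|x|$ never reaches $\rho$.
The last estimate in the proof of Theorem~\ref{thm:main}(ii) now gives $R\le\sqrt m\,\gamma\delta+o(\delta)$.
\hfill\QED

\section{Examples}
\label{sec:examples}
All three examples have $m=1$.
In the first two, $y=x$ and $A$ has no eigenvalue in $\re s>0$.
Then we can take $\Mi=1$, so that $\sigma=0$ and $\gamma^\ast=\beta$.
If $a^\top A=j\omega a^\top$, closed-loop stability forces $a^\top(BG_0(j\omega)+E)=0$.
Hence $\beta$ is the largest value of $|a^\top E|/|a^\top B|$ over the left eigenvectors
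that belong to imaginary eigenvalues.

\subsection{A plant that attains the upper bound}
Take the fourth-order plant of \cite{NQN13}, with a disturbance on every state:
\[
 \dot x=\begin{bmatrix}0&-1&0&0\\1&0&0&0\\0&1&0&0\\0&0&1&0\end{bmatrix}x
 +\begin{bmatrix}2\\0\\0\\0\end{bmatrix}u+w .
\]
The left eigenvectors are $[1,0,1,0]$ and $[1,\pm j,0,0]$, so $\gamma^\ast=1/\sqrt2$.
Under the constant disturbance $w=\delta[1,0,1,0]^\top/\sqrt2$, we have $\dot x_1+\dot x_3=2u+\sqrt2\,\delta$.
The state stays bounded only if the time average of $u$ tends to $-\delta/\sqrt2$.
Together with Theorem~\ref{thm:main}(ii), this gives the exact value
\[
 R^\ast(\delta)=\gamma^\ast\delta=\delta/\sqrt2,\qquad0<\delta<\sqrt2/17 .
\]

\subsection{A plant that does not attain it}
Consider the oscillator $\dot x_1=-x_2+u$, $\dot x_2=x_1+w$, for which $\gamma^\ast=1$. We claim that
\[
 R^\ast(\delta)=\frac2\pi\arcsin\delta,\qquad0<\delta\le1 .
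\]
The variable $z\eq e^{-jt}(x_1+jx_2)$ obeys $\dot z=e^{-jt}(u+jw)$.
If $w=\delta\sgn(\cos t)$ and $z$ is bounded, then the time average of $u(t)\sin t$ tends to $2\delta/\pi$.
At sparsity rate $R$, this average is at most $(2/\pi)\sin(\pi R/2)$,
the best support being centered at the peaks of $|\sin t|$.
This proves the lower bound.

Conversely, the disturbance moves $z$ by at most $4\delta$ in each period of length $2\pi$.
Setting $u=1$ on an arc of length $s\le\pi$ (modulo $2\pi$) and $u=-1$ on the opposite arc
moves $z$ by $4\sin(s/2)$, in any desired direction.
So a value $|z|\le4\delta$ at the start of a period can be cancelled with an input of support at most $4\arcsin\delta$,
and then $|z|\le4\delta$ holds again at the end of the period. This proves the claim.

In particular, $R^\ast(\delta)/(\gamma^\ast\delta)\to2/\pi$ as $\delta\to0$.
Some constant factor between the two bounds of Theorem~\ref{thm:main} is therefore unavoidable.

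\subsection{The price of a badly placed sensor}
Take a minimal realization of
\[
 y=P(s)(u+w),\qquad P(s)=\frac{b(s)}{s-1},\qquad b(s)\eq\Bigl(\frac{s-2}{s+2}\Bigr)^{n-1}.
\]
Internal stability requires that $G_K(1)=-1$ and that $G_K/b$ be stable.
By the maximum modulus principle, $\|G_K\|_\infty\ge1/|b(1)|=3^{n-1}$.
For $\epsilon>0$, the closed loop
\[
 G_K(s)=-\frac{b(s)}{b(1)}\cdot\frac{1+\epsilon}{1+\epsilon s}
\]
is produced by the proper stabilizing controller $K=G_K/(P(1+G_K))$. Hence $\gamma^\ast=3^{n-1}$, and
\[
 3^{n-1}\delta/270\le R^\ast(\delta)\le3^{n-1}\delta,\qquad(4n+1)3^{n-1}\delta<1 .
\]
If the state were measured, high-gain feedback of the single unstable mode would give $\gamma^\ast=1$,
and the optimal rate would be at most $\delta$.
Thus the choice of sensor alone raises the necessary hands-on time by a factor exponential in $n$,
whatever controller is used.
Here $\beta=0$, so the lower bound comes entirely from Proposition~\ref{prop:test}.

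\section{Conclusion}
\label{sec:conclusion}
For stabilizable and detectable linear time-invariant plants with $(4n+1)\gamma^\ast\delta<1$,
the best sparsity rate under output feedback equals $\gamma^\ast\delta$
up to factors that depend only on the number of inputs.
The lower bound holds for every disturbance level.
Thus $H^\infty$ synthesis gives both a limit for hands-off feedback
and a design that comes within such a factor of the limit.

We have not optimized the constant in the lower bound.
For one input, its best value lies between $1/270$ and $2/\pi$.
That value, the true dependence on $m$, and a matching upper bound
for disturbances close to the limit of the actuators remain open.

\end{document}
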